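# A Perceptron Convergence Theorem for Deep and Recurrent Spiking Networks with Analog Input to Every Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct training of spiking neural networks (SNNs) uses hard spikes in the forward pass and surrogate derivatives in the backward pass. The network-level guarantee of Wei, Man, Shi and Gu assumes a Polyak–Łojasiewicz inequality and leaves residuals that need not shrink with training. We give a hard-forward rule that makes the discrete loss arbitrarily small. We assume streaming data, labels produced by a network in a known bounded convex parameter set, and an analog input current with log-Lipschitz density at every neuron.

After a mistake, the rule updates only the earliest node near threshold. It converges from every initial point in the set, for any depth, width, recurrence and horizon. Its cost is governed by a bound $\tau$ on the threshold tail at the scale of the initial uncertainty. With subtractive reset, error $\varepsilon$ takes $e^{O(\tau)}\kappa^2/\varepsilon^3$ samples, where $\kappa$ is a shape factor of the set. With hard reset, the count is polynomial in $1/\varepsilon$, with a degree that depends on $\tau$. The power $\varepsilon^{-3}$ is optimal among dimension-free bounds, and statistical-query algorithms need cost $e^{\Omega(\tau)}$.

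Ordinary backpropagation with a narrow unit-height rectangular surrogate also reaches arbitrarily small error if $\tau$ is small, synapses are delayed, and every neuron contributes to the output at every step. With one hidden neuron, its mean update can point away from the solution for every surrogate.

## 1 Introduction

SNNs communicate through binary events, so their predictions are piecewise constant in the weights. Surrogate gradients (SG) [2] and local zeroth-order estimators (LocalZO) [3] train them by replacing the derivative of each threshold during backpropagation. One would like to know that such training minimizes the loss of the network that is actually run.

Wei, Man, Shi and Gu [1] study this question on a general spatiotemporal graph. They introduce the *threshold tail*, a weighted count of the membrane potentials near threshold. Under a restricted Polyak–Łojasiewicz (PL) condition, they bound the excess discrete loss by a vanishing term plus residuals. The main residuals multiply the tail, or its square root, by an amplification factor. In their finite-horizon bound this factor grows like $\delta^{-(T-1)}$, where $\delta$ is the surrogate width and $T$ the horizon. A narrower surrogate therefore need not remove the residuals.

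For one threshold neuron, the perceptron theorem [4] needs neither a smoothed objective nor a PL condition. Each mistake gives an update that correlates with the direction of a solution. With hidden neurons the argument breaks down, because a wrong output does not reveal which spike was wrong.

We restore the argument for networks in which every neuron receives an analog current as part of the input. Only a node near threshold can be the first to disagree with a reference network. We blame the earliest such node. This guess is often wrong, but then the real error lies later in the graph. Giving later nodes larger steps makes the correct guesses outweigh the wrong ones.

Our contributions, all under this input model, are as follows:

- We prove that this *first-suspect rule* reaches arbitrarily small discrete loss from any initialization in a bounded convex set containing an exact solution (Theorem 1). No PL, contraction, identifiability or overparameterization condition is used.
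- We prove a local guarantee for ordinary SG with a narrow rectangular surrogate, delayed synapses and per-step readout of all neurons (Theorem 2). We also give a four-neuron network on which SG and LocalZO are repelled from the solution (Proposition 4).
- We show that the $\varepsilon^{-3}$ in Theorem 1 is necessary for dimension-free learning, and that exponential dependence on the tail bound is necessary for statistical-query algorithms (Theorem 3).

## 2 Related Work

**Guarantees for direct training.** Yin et al. [5] analyze straight-through estimators for one hidden layer with Gaussian inputs. Eilers et al. [6] develop an infinite-width kernel theory. A recent preprint [7] proves convergence to zero loss for wide networks with rounded activations, and Udupi et al. [8] obtain guarantees by convex optimization over fixed hidden features. Surrogate directions are known to be non-conservative and sometimes to have the wrong sign [9, 10]. Proposition 4 gives one realizable instance that defeats all surrogates at once. We know of no earlier guarantee of vanishing discrete loss for arbitrary finite spiking architectures with trained hidden neurons. Some restriction is unavoidable, since learning intersections of halfspaces is already cryptographically hard [11].

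**Rules that act near threshold.** The ingredients of our rule have precedents:

- Changing a nearly undecided unit after a mistake underlies Madaline II [12] and the least-action algorithm [13].
- Windowed updates appear in the thermal perceptron [14], and reversing decisions on a penalty appears in [15].
- Memmesheimer et al. [16] correct the first erroneous spike when the target spikes are given.
- Lansdell and Kording [17] estimate the causal effect of a spike from inputs just above and below threshold.

Our analog currents play a role similar to injected values in circuit learning [18] and special regressors in econometrics [19]. The new elements are the selection of the earliest suspect, the weighting along the causal order, and the resulting alignment inequality.

## 3 Preliminaries

### 3.1 Spiking Neural Networks

Consider $n$ leaky integrate-and-fire neurons run for $T$ steps, with parameters $W\in\mathbb R^d$, leak $\beta\in[0,1]$ and $V_i[0]=0$:

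$$
\begin{aligned}
H_i[t]&=\beta V_i[t-1]+\langle W,\phi_i[t]\rangle+\zeta_i[t],\\
u_i[t]&=H_i[t]-V_{\rm th},\qquad S_i[t]=\mathbf 1\{u_i[t]>0\}.
\end{aligned}\tag{1}
$$

The reset is either *subtractive*, $V_i[t]=H_i[t]-V_{\rm th}S_i[t]$, or *hard*, $V_i[t]=H_i[t](1-S_i[t])$. The input consists of features $x$ and analog currents $\zeta$.

A *node* is a pair $(i,t)$. Number the $M=nT$ nodes $v=1,\dots,M$ in their order of evaluation, and write $u_v,s_v,\phi_v,\zeta_v$ accordingly. The presynaptic vector $\phi_v$ may be any measurable function of $x$ and $s_1,\dots,s_{v-1}$. This includes deep, convolutional, residual and recurrent networks.

For $b\in\{0,1\}$, put $\beta_b=\beta$ under subtractive reset and $\beta_b=\beta(1-b)$ under hard reset. With earlier spikes held fixed, $u_v$ is affine in $W$. Its gradient is the eligibility trace [20]

$$
e_i[t]=\phi_i[t]+\beta_{S_i[t-1]}\,e_i[t-1],\qquad e_i[0]=0. \tag{2}
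$$

### 3.2 Surrogate Derivatives and Local Zeroth-Order Estimation

A surrogate derivative is an even function $g\ge0$, nonincreasing on $(0,\infty)$, with $0<\int g<\infty$. If the loss $\mathcal L$ and the presynaptic maps are differentiable in the spikes, backpropagation through time returns

$$
\hat g^{\rm SG}=\sum_v q_v\,g(u_v)\,e_v,\qquad
q_v=\frac{\partial\mathcal L}{\partial s_v}+\sum_{v'>v}\frac{\partial u_{v'}}{\partial s_v}\,g(u_{v'})\,q_{v'}. \tag{3}
$$

LocalZO replaces the factors $g(u_v)$ by independent unbiased estimates. It has the same mean update [1, Proposition 1].

## 4 Problem Setup

### 4.1 Discrete Objective

Each iteration receives an independent sample $(x,\zeta,y)$. The currents are part of the sample, and the label may depend on them. The prediction is $f(x,s)$ for an arbitrary fixed readout $f$. The objective is

$$
F(W)=\mathbb P\big(f(x,s)\ne y\big). \tag{4}
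$$

A bound on $F$ also bounds every bounded loss that vanishes on correct predictions.

### 4.2 Assumptions

**Assumption 1 (Analog input).** *Given $x$, the vector $\zeta\in\mathbb R^M$ has a positive density satisfying $|\log p(\zeta\mid x)-\log p(\zeta'\mid x)|\le\|\zeta-\zeta'\|_1/\sigma$.*

For example, the currents may be any signal plus independent Laplace, logistic or Cauchy variables of scale $\sigma$. Gaussian tails are too light for this assumption.

**Assumption 2 (Bounded search set).** *The set $\mathcal U\subset\mathbb R^d$ is compact and convex, with diameter $D>0$. For every $x$, spike history and node,*

$$
\|e_v\|\le R,\qquad |\langle W-W',e_v\rangle|\le\rho\quad\text{for all }W,W'\in\mathcal U .
$$

Set $\kappa=DR/\rho$. One may always choose $\rho=DR$, which gives $\kappa=1$. The set need not be near the origin, so the weights may be arbitrarily large.

Appendix A shows that

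$$
\mathbb P\big(|u_v|\le r\mid x,\zeta_1,\dots,\zeta_{v-1}\big)\le r/\sigma . \tag{5}
$$

The expected number of nodes within $r$ of threshold is therefore at most $Mr/\sigma$. This count is the threshold-tail functional of [1] with an indicator as the tail function. For a surrogate width $0<\delta\le\rho$, define

$$
\tau=\frac{M\rho}{\sigma},\qquad \tau_\delta=\frac{M\delta}{\sigma},\qquad \alpha=\frac{2\rho}{\sigma}. \tag{6}
$$

### 4.3 Direct-Training Update Rule

Run (1) and let $\ell=\mathbf 1\{f(x,s)\neq y\}$. The *first suspect* is $N=\min\{v:|u_v|\le\rho\}$, with $\min\emptyset=\infty$. Set $\hat g=0$ if $N=\infty$, and otherwise use

$$
\hat g=\ell\,(2s_N-1)\,\gamma_N(|u_N|)\,e_N,\qquad
W_{k+1}=\Pi_{\mathcal U}(W_k-\eta\hat g_k). \tag{7}
$$

Here $\Pi_{\mathcal U}$ is Euclidean projection and $\gamma_v$ is a surrogate profile on $[0,\rho]$. For subtractive reset we take

$$
\gamma_v(r)=e^{3\alpha v}\,\delta^{-1}\mathbf 1\{r\le\delta\}. \tag{8}
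$$

For hard reset we take $\omega_1=1$ and

$$
\gamma_v(r)=\frac{\omega_v}{\max(r,\delta/\omega_v)},\qquad
L_v=1+\log\frac{\rho\,\omega_v}{\delta},\qquad
\omega_{v+1}=e^{\alpha}(1+\alpha L_v)\,\omega_v. \tag{9}
$$

The rule needs one forward pass, one eligibility trace and one bit of feedback. After a mistake, its step pushes the suspect *toward* the threshold.

## 5 Main Theorem

### 5.1 Non-asymptotic Convergence for the Discrete Objective

Let $\widehat W$ be drawn uniformly from $W_0,\dots,W_{K-1}$.

**Theorem 1 (Convergence from every initialization).** *Suppose Assumptions 1 and 2 hold. Take any $W_0,\bar W\in\mathcal U$ and put $\nu=F(\bar W)$. Run (7) with $\eta=D/(G\sqrt K)$.*

*(a) For subtractive reset, with $G=Re^{6\tau}\sqrt{\tau_\delta}/\delta$,*

$$
\mathbb E F(\widehat W)\le \nu+2e^{6\tau}\Big(\tau_\delta+\frac{\tau\nu}{\tau_\delta}+\frac{\kappa\tau}{\sqrt{\tau_\delta K}}\Big). \tag{10}
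$$

*(b) For hard reset, with $\Omega=(e\tau/\tau_\delta)^{e^{4\tau}-1}$ and $G=R\sqrt{2\Omega^3\tau_\delta}/\delta$,*

$$
\mathbb E F(\widehat W)\le \nu+\tau_\delta+\frac{\Omega^2\tau\nu}{\tau_\delta}+\kappa\tau\sqrt{\frac{2\Omega^3}{\tau_\delta K}}. \tag{11}
$$

Suppose that $\nu=0$. Every $W\in\mathcal U$ then has $F(W)\le\tau$ (Section 6.1), so consider a target $\varepsilon\le\tau$. We obtain $\mathbb EF(\widehat W)\le\varepsilon$ with the following choices.

| Reset | Tail $\tau_\delta$ | Sufficient number of samples $K$ |
|---|---|---|
| Subtractive | $e^{-6\tau}\varepsilon/4$ | $64\,e^{18\tau}\kappa^2\tau^2\varepsilon^{-3}$ |
| Hard | $\varepsilon/2$ | $16\,\kappa^2\tau^2\varepsilon^{-3}(2e\tau/\varepsilon)^{3(e^{4\tau}-1)}$ |

The architecture enters only through $\tau$ and $\kappa$. A warm start with $\rho=O(\sigma/M)$ and $\kappa=1$ gives a sample count independent of depth, width, horizon and the number of weights. From a distant start the rule still converges, but its cost is at least exponential in $\tau$ in these bounds.

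A similar argument applies to ordinary SG when each spike has an immediate effect on the output.

**Theorem 2 (Local convergence of ordinary SG).** *Suppose Assumptions 1 and 2 hold, with either reset, and that:*

1. *Nodes are ordered by time, and $\phi_i[t]$ depends only on $x$ and on spikes before time $t$.*
2. *The output is $f=(AS[t])_{t\le T}$, where the columns $a_i$ of $A$ satisfy $\|a_i\|\ge1$. Some $\bar W\in\mathcal U$ has $F(\bar W)=0$.*
3. *The coefficients in (3) satisfy $|\partial u_{v'}/\partial s_v|\le B$ whenever $|u_v|\le\delta$.*
4. *With $Q=\max_i\sum_j|\langle a_i,a_j\rangle|$, we have $Q\tau\le1/12$ and $(2+2B)^2\tau_\delta\le1$.*

*Run projected SG with $\mathcal L=\frac12\sum_t\|AS[t]-y[t]\|^2$, $g(u)=\mathbf 1\{|u|\le\delta\}$ and $\eta=D/(RQ\sqrt{2\tau_\delta K})$. Then, from any $W_0\in\mathcal U$,*

$$
\mathbb EF(\widehat W)\le 2(1+B)\tau_\delta+\frac{3\kappa Q\tau}{\sqrt{\tau_\delta K}}. \tag{12}
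$$

Taking $\tau_\delta$ of order $K^{-1/3}$ gives error $O(K^{-1/3})$, with no exponential dependence on the horizon. The readout may have rank one: the population spike count has $Q=n$. The surrogate here has unit height, as in [21], rather than unit integral, as in [1].

### 5.2 Proof Sketch

Run $W$ and $\bar W$ on the same input. If the first suspect is the first node where their spikes differ, (7) is a valid perceptron step. Otherwise the suspect fired correctly and the step may be harmful.

In the harmful case, shift the analog currents so that the earlier, correct nodes move away from threshold. Neither network changes any spike. On the shifted input the same mistake is attributed to the right node, and Assumption 1 bounds the loss of probability.

Every harmful step can thus be charged to useful steps at later nodes. The profiles (8) and (9) grow fast enough to cover these charges.

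## 6 Framework for Analyzing Convergence of the Discrete Objective

### 6.1 The First Disagreement

Fix $W,\bar W\in\mathcal U$. Bars denote quantities computed with $\bar W$. Define

$$
J=\min\{v:s_v\ne\bar s_v\},\qquad
\bar\ell=\mathbf 1\{f(x,s)\ne f(x,\bar s)\},\qquad
d_v=\langle W-\bar W,e_v\rangle .
$$

For $v\le J$ the two networks have the same earlier spikes, so $u_v-\bar u_v=d_v$. When $J<\infty$, the two potentials at $J$ lie on opposite sides of threshold. Hence

$$
(2s_J-1)d_J=|d_J|,\qquad |u_J|\le|d_J|\le\rho,\qquad N\le J. \tag{13}
$$

Since $\bar\ell=1$ implies $J<\infty$, (5) gives $\mathbb P(\bar\ell=1)\le\tau$.

For $v=(i,t)$, let $v^+=(i,t+1)$. Define $m_v(b)=\mathbf e_v-\beta_b\mathbf e_{v^+}$, where the $\mathbf e_v$ are the coordinate vectors of $\mathbb R^M$. Omit the second term when $t=T$.

**Lemma 1 (Moving one node).** *Suppose a network has $s_v=b$ on input $\zeta$, and $\mathbf 1\{u_v+a>0\}=b$. On input $\zeta+a\,m_v(b)$, the potential $u_v$ changes by $a$. All other potentials $u_{v'}$ and all spikes are unchanged.*

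### 6.2 Charging Wrong Guesses to Later Nodes

Let $P_j=\mathbb P(\bar\ell=1,\ N=J=j)$ be the probability of a mistake that is correctly attributed to node $j$. Assumptions 1 and 2 are in force throughout this section.

**Proposition 1.** *For $0\le v<j\le M$,*

$$
\mathbb P(\bar\ell=1,\ J=j,\ N>v)\le e^{\alpha(j-1-v)}P_j. \tag{14}
$$

*In particular, $\mathbb P(\bar\ell=1)\le\sum_je^{\alpha(j-1)}P_j$.*

**Proposition 2.** *Let $\Gamma_v=\int_0^\rho\gamma_v(r)\,dr$. Then*

$$
\rho\,\mathbb E\big[\bar\ell\,\gamma_v(|u_v|);\ N=v<J\big]\le\alpha\,\Gamma_v\sum_{j>v}e^{\alpha(j-v)}P_j. \tag{15}
$$

Neither result requires any control of the trajectories after they separate. This is why no amplification factor appears.

### 6.3 Alignment of the Mean Update

Let $\bar g$ be the update (7) with $\bar\ell$ in place of $\ell$.

**Proposition 3.** *For all $W,\bar W\in\mathcal U$,*

$$
\mathbb E\langle\bar g,W-\bar W\rangle\ge
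\begin{cases}
\frac12\mathbb P(\bar\ell=1)-e^{6\tau}\tau_\delta,&\text{subtractive reset},\\[2pt]
\mathbb P(\bar\ell=1)-\tau_\delta,&\text{hard reset}.
\end{cases} \tag{16}
$$

This inequality takes the place of the PL assumption. Theorem 1 follows from it by the usual analysis of projected stochastic gradient descent. Appendices A–C give the proofs.

## 7 Limits of Direct Training

The readout condition in Theorem 2 gives the error signal at the first wrong spike its correct sign. Backpropagation through a hidden neuron can reverse that sign.

**Proposition 4 (SG and LocalZO can be repelled).** *There is a two-layer, four-neuron network with $T=1$, one trainable bias $w$ and inputs satisfying Assumption 1, for which $F(0)=0$ and $F$ is strictly increasing in $|w|$. For the squared loss, every surrogate derivative $g$ and every $w\ne0$, it satisfies $w\,\mathbb E\hat g^{\rm SG}<0$. The same holds for LocalZO.*

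No shape, width or height of a common surrogate repairs this example. Theorem 1 applies to it on every compact interval containing $0$.

For the next result, a *statistical query* of tolerance $t$ returns the mean of a chosen function $\psi(x,\zeta,y)\in[-1,1]$ up to an adversarial error $t$ [22].

**Theorem 3 (Lower bounds).** *The following hold for realizable problems satisfying Assumptions 1 and 2, with either reset.*

*(a) For each $K\ge1$ there is a single-neuron family with $\tau=\kappa=1$ on which every learner using $K$ samples has worst-case expected error at least $K^{-1/3}/16$.*

*(b) For each $\tau\ge1$ and $M\ge\tau$ there is a family with $d=\kappa^2=\lceil2\tau\rceil$ such that any deterministic algorithm guaranteeing error at most $1/4$ from $q$ queries of tolerance $t$ has $2q/t^2+8\ge e^{\tau/6}$.*

Rule (7) can be run with statistical queries by estimating its mean. An estimation error of norm $t'$ changes the left side of (16) by at most $t'D$. For subtractive reset, the worst-case statistical-query cost is therefore $e^{\Theta(\tau)}$, up to polynomial factors in $d$, $\kappa$ and $1/\varepsilon$.

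## 8 Conclusion

When labels are realizable and every neuron receives a suitable analog current, a hard-forward rule can train any finite spiking architecture of the form (1) to arbitrarily small discrete loss. The threshold tail enters at two scales. At the surrogate width it is an error that can be made as small as desired. At the scale of the initial uncertainty, its bound $\tau$ sets the worst-case cost.

The results do not cover a fixed finite training set, trainable neurons that receive only spikes, or training of the gains on the analog currents. The bounds are useful computationally only for moderate $\tau$, and we report no experiments. For hard reset, a gap remains between the upper and lower bounds.

## A Technical Preliminaries

**Density bounds.** Let $p>0$ be integrable on $\mathbb R$, with $\lambda$-Lipschitz logarithm. Since $p(r\pm a)\ge e^{-\lambda a}p(r)$ for $a\ge0$,

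$$
\int_r^\infty p\ge p(r)/\lambda,\qquad \int_{-\infty}^r p\ge p(r)/\lambda. \tag{17}
$$

Assumption 1 is preserved when coordinates are integrated out. Given $(x,\zeta_{<v})$, the density of $\zeta_v$ thus has a $1/\sigma$-Lipschitz logarithm, and by (17) it is at most $1/(2\sigma)$. The same holds for $u_v$, because $u_v-\zeta_v$ is a function of $(x,\zeta_{<v})$. This proves (5).

**Proof of Lemma 1.** Nodes before $v$ are unaffected. At $v$ the potential changes by $a$ and the spike stays $b$. The term $\beta V$ passed to $v^+$ changes by $\beta_ba$, which cancels the change in $\zeta_{v^+}$. All other dependence on node $v$ is through its spike. Induction along the node order completes the proof. ∎

**Integration along lines.** Fix $x,v,b$ and write $\zeta=\zeta'+a\,m_v(b)$ with $\zeta'_v=0$. This change of variables has unit Jacobian. Fixing $\zeta'$ and varying $a$ gives a *$(v,b)$-line*. On such a line:

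- the nodes before $v$, and hence $d_v$, are constant;
- $u_v$ and $\bar u_v$ both move at unit speed;
- the log-density is $\lambda$-Lipschitz with $\lambda=2/\sigma$, so $\lambda\rho=\alpha$.

By Fubini's theorem, an inequality between integrals on every line gives the same inequality between expectations. We ignore endpoints, which have measure zero.

## B Proof of the Alignment Inequality

### B.1 Proof of Proposition 1

Fix $x$ and a pattern $b\in\{0,1\}^{j-1}$. Let $E_b$ be the set of $\zeta$ for which $\bar\ell=1$, $J=j$, $N>v$ and $s_{<j}=b$. Translate $E_b$ by

$$
\sum_{v<k<j}\rho\,(2b_k-1)\,m_k(b_k).
$$

Both networks have spike $b_k$ at each of these nodes, and both potentials move away from threshold. Applying Lemma 1 one node at a time shows that all spikes are preserved, as are the potentials at all other nodes.

After the translation, $|u_k|>\rho$ for every $k<j$. Up to a null set, the image therefore lies in $\{\bar\ell=1,\ N=J=j,\ s_{<j}=b\}$. The translation preserves volume and decreases the density by a factor of at most $e^{\alpha(j-1-v)}$. The images for different $b$ are disjoint. Summing over $b$ and averaging over $x$ gives (14). For the last claim, take $v=0$ and sum over $j$. ∎

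### B.2 Proof of Proposition 2

Fix $b\in\{0,1\}$ and a $(v,b)$-line on which $N\ge v$. By (13), the networks agree before $v$. Parametrize the line by $r=(2b-1)u_v$, and let $p(r)$ be the density along it.

The set where $s_v=\bar s_v=b$ is a half-line $r>r_0$ with $0\le r_0\le\rho$. By Lemma 1, $\bar\ell$ is constant there. Within this half-line, $r\le\rho$ means $N=v<J$, and $r>\rho$ means $N>v$. By (17),

$$
\int_{r_0}^{\rho}\gamma_v(r)p(r)\,dr\le e^\alpha\,\Gamma_v\,p(\rho)\le\lambda e^\alpha\,\Gamma_v\int_\rho^\infty p(r)\,dr .
$$

Multiply by $\rho\bar\ell$, integrate over lines and sum over $b$. The left side of (15) is then at most $\alpha e^\alpha\Gamma_v\,\mathbb P(\bar\ell=1,N>v)$. On this event $v<J<\infty$, so summing (14) over $j>v$ gives (15). ∎

### B.3 Proof of Proposition 3

When $N<\infty$, we have $\langle\bar g,W-\bar W\rangle=\bar\ell\,\gamma_N(|u_N|)(2s_N-1)d_N$. The factor $(2s_N-1)d_N$ equals $|d_N|$ if $N=J$, and is at least $-\rho$ otherwise. Proposition 2 therefore gives

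$$
\mathbb E\langle\bar g,W-\bar W\rangle\ge\sum_j(I_j-c_jP_j), \tag{18}
$$

where

$$
I_j=\mathbb E\big[\bar\ell\,|d_j|\gamma_j(|u_j|);\ N=J=j\big],\qquad
c_j=\alpha\sum_{v<j}\Gamma_ve^{\alpha(j-v)}.
$$

**Subtractive reset.** Here $m_j(b)$ does not depend on $b$. Lemma 1 thus applies to both networks along the same line, even when their spikes at $j$ differ. On each line, the event $\{\bar\ell=1,N=J=j\}$ is either empty or the entire interval between the two firing thresholds. On that interval $r=|u_j|$ ranges over $(0,|d_j|)$.

The density varies by a factor of at most $e^\alpha$ on the interval. If $|d_j|\ge\delta$, it follows that

$$
\frac{|d_j|}{\delta}\int_0^\delta p\ \ge\ e^{-\alpha}\int_0^{|d_j|}p .
$$

If $|d_j|<\delta$, then $|u_j|<\delta$, an event of probability at most $\delta/\sigma$. Hence

$$
I_j\ge e^{3\alpha j-\alpha}(P_j-\delta/\sigma).
$$

Next, $\Gamma_v=e^{3\alpha v}$ and $e^{2\alpha}-1=2e^\alpha\sinh\alpha\ge2\alpha e^\alpha$. Consequently,

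$$
c_j=\alpha e^{\alpha j}\sum_{v<j}e^{2\alpha v}\le\frac{\alpha e^{3\alpha j}}{e^{2\alpha}-1}\le\tfrac12e^{3\alpha j-\alpha}.
$$

Since $\alpha M=2\tau$, the right side of (18) is at least $\frac12\sum_je^{\alpha(j-1)}P_j-e^{6\tau}\tau_\delta$. Proposition 1 gives the first case of (16).

**Hard reset.** Now $\bar\ell$ may vary within the interval of disagreement, so we use a pointwise bound. On $\{J=j\}$, equations (9) and (13) give

$$
|d_j|\,\gamma_j(|u_j|)\ge\omega_j\mathbf 1\{|u_j|\ge\delta/\omega_j\}.
$$

By (5), $I_j\ge\omega_jP_j-\delta/\sigma$.

Since $\delta/\omega_v\le\rho$, integrating (9) gives $\Gamma_v=\omega_vL_v$. Put $z_v=e^{-\alpha(v-1)}\omega_v$. Then $z_1=1$ and $z_{v+1}-z_v=\alpha L_vz_v$, so

$$
c_j=e^{\alpha(j-1)}\sum_{v<j}\alpha L_vz_v=\omega_j-e^{\alpha(j-1)}.
$$

The right side of (18) is at least $\sum_je^{\alpha(j-1)}P_j-\tau_\delta$. Proposition 1 gives the second case. ∎

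## C Proof of the Main Theorem

We use the standard projected-descent argument [23]. Suppose $\mathbb E\|\hat g\|^2\le G^2$ throughout $\mathcal U$. Projection is nonexpansive, so

$$
\|W_{k+1}-\bar W\|^2\le\|W_k-\bar W\|^2-2\eta\langle\hat g_k,W_k-\bar W\rangle+\eta^2\|\hat g_k\|^2 .
$$

Summing over $k$ with $\eta=D/(G\sqrt K)$ gives

$$
\frac1K\sum_{k<K}\mathbb E\langle\hat g_k,W_k-\bar W\rangle\le\frac{DG}{\sqrt K}. \tag{19}
$$

The indicators $\ell$ and $\bar\ell$ differ only if the reference network is wrong. For each $W\in\mathcal U$, this yields

$$
F(W)\le\nu+\mathbb P(\bar\ell=1),\qquad
\big|\mathbb E\langle\hat g-\bar g,W-\bar W\rangle\big|\le\nu\rho\max_v\|\gamma_v\|_\infty . \tag{20}
$$

The density of $|u_v|$ is at most $1/\sigma$, so

$$
\mathbb E\|\hat g\|^2\le\frac{R^2}{\sigma}\sum_v\int_0^\rho\gamma_v^2 . \tag{21}
$$

For subtractive reset, $\|\gamma_v\|_\infty\le e^{6\tau}/\delta$ and $\int\gamma_v^2\le e^{12\tau}/\delta$.

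For hard reset, $L_v\ge1$ implies

$$
L_{v+1}=L_v+\alpha+\log(1+\alpha L_v)\le(1+2\alpha)L_v.
$$

Thus $L_v\le e^{4\tau}L_1$ and $\omega_v=e^{L_v-L_1}\le\Omega$. It follows that $\|\gamma_v\|_\infty\le\Omega^2/\delta$ and $\int\gamma_v^2\le2\Omega^3/\delta$.

In both cases, (21) is at most the stated $G^2$. Apply (16) and (20) conditionally on each $W_k$, average over $k$, and use (19). Substituting $\rho/\delta=\tau/\tau_\delta$ and $DR=\kappa\rho$ gives (10) and (11). ∎

## D Proof of Theorem 2

Fix $W\in\mathcal U$ and let $\pi=\mathbb P(J<\infty)$, so that $F(W)\le\pi$. For $v=(i,t)$, the direct error signal is

$$
q_v^0=\langle a_i,A(S[t]-\bar S[t])\rangle.
$$

It satisfies $|q_v^0|\le Q$ and vanishes if $J=\infty$. We split $\langle\hat g^{\rm SG},W-\bar W\rangle=\sum_vq_vg(u_v)d_v$ into three parts.

**The direct signal at $J$.** Let $C$ be the event that some node after $J$ has $|u_v|\le\rho$. Nodes in the same time step as $J$ have the same history in both networks, so a second disagreement in that step implies $C$. Therefore

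$$
q_J^0d_J\ge|d_J|(1-Q\mathbf 1_C).
$$

On $\{J=j\}$, (5) gives $\mathbb P(C\mid x,\zeta_{\le j})\le\tau$.

Given $(x,\zeta_{<j})$, the event $\{J=j\}$ is empty or an interval of length $|d_j|$ in $\zeta_j$. The interval comparison in Appendix B.3, summed over $j$, gives

$$
\mathbb E\big[|d_J|g(u_J);\,J<\infty\big]\ge\delta e^{-\alpha}(\pi-\tau_\delta).
$$

This part contributes at least $\delta(1-Q\tau)e^{-\alpha}(\pi-\tau_\delta)$ in expectation.

**The other direct signals.** By (5), $\mathbb E[g(u_v);J<v]\le(\delta/\sigma)\,\mathbb P(J<v)$.

On a $(v,b)$-line, Lemma 1 shows that $\{s_v=b,\ v<J<\infty\}$ is empty or a half-line $r>r_0\ge0$. By (17), the density at each of its points is at most $\lambda$ times its mass. Hence

$$
\mathbb E[g(u_v);\,v<J<\infty]\le(2\delta/\sigma)\,\mathbb P(v<J<\infty).
$$

Summing over $v$ and using $|q_v^0d_v|\le Q\rho$, these terms contribute at least $-2Q\tau\delta\pi$.

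**The backpropagated signals.** Let $Z=\#\{v:|u_v|\le\delta\}$. Repeated use of (5) gives $\mathbb E\binom Zm\le\tau_\delta^m/m!$. Expanding (3) over increasing chains of these $Z$ nodes gives

$$
\sum_vg(u_v)|q_v-q_v^0|\le Q\sum_{m\ge2}\binom ZmB^{m-1}.
$$

Because $B\tau_\delta\le1$, the expectation of the right side is at most $QB\tau_\delta^2$. This part contributes at least $-\rho QB\tau_\delta^2=-\delta\,Q\tau B\tau_\delta$.

**Conclusion.** We have $Q\ge1$ and $Q\tau\le1/12$, so $\alpha\le1/6$ and $(1-Q\tau)e^{-\alpha}-2Q\tau\ge1/2$. Adding the three parts gives

$$
\mathbb E\langle\hat g^{\rm SG},W-\bar W\rangle\ge\delta\big(\pi/2-(1+B)\tau_\delta\big).
$$

The chain expansion also gives

$$
\|\hat g^{\rm SG}\|\le RQ\sum_{k=0}^{Z-1}(1+B)^k\le RQ(2+2B)^{Z-1}\mathbf 1\{Z\ge1\}.
$$

Put $c=(2+2B)^2$, so that $c\tau_\delta\le1$. Then

$$
\mathbb E[c^{Z-1};Z\ge1]\le\mathbb E\sum_{k=0}^{Z-1}c^k=\mathbb E\sum_{m\ge1}\binom Zm(c-1)^{m-1}\le2\tau_\delta .
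$$

Apply (19) with $G=RQ\sqrt{2\tau_\delta}$ and use $2\sqrt2\le3$ to obtain (12). ∎

## E Proofs of the Limitations

All examples have $T=1$, so the reset plays no role. The currents are $\zeta_v=V_{\rm th}+z_v$, where the $z_v$ are independent of each other and of $x$, with density $e^{-|z|}/2$. Thus $\sigma=1$.

### E.1 Proof of Proposition 4

Take

$$
u_1=w+z_1,\quad u_2=4s_1-2+z_2,\quad u_3=80s_1+z_3,\quad u_4=80(s_1-1)+z_4,
$$

with output $f=3s_2-s_3-s_4$ and labels generated at $w=0$. For $\mathcal L=\frac12(f-y)^2$,

$$
\hat g^{\rm SG}=(f-y)\big[12g(u_2)-80g(u_3)-80g(u_4)\big]g(u_1).
$$

Changing $s_1$ from $0$ to $1$ changes the output, almost surely, by

$$
X=3\cdot\mathbf 1\{|z_2|<2\}-\mathbf 1\{-80<z_3<0\}-\mathbf 1\{0<z_4<80\}.
$$

Hence $f-y=(s_1-\bar s_1)X$ and $F(w)=\frac12(1-e^{-|w|})\,\mathbb P(X\ne0)$, which is strictly increasing in $|w|$.

Let $\mu=\mathbb Eg(z_1)\in(0,\infty)$. The convolution of two even unimodal functions is maximal at zero, so $\mathbb Eg(z_2\pm2)\le\mu$. Also $X\le3$, and

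$$
\mathbb E[X\mid z_3,z_4]\ge3(1-e^{-2})-2>\tfrac12 .
$$

For either value of $s_1$, one of $u_3,u_4$ is a centered Laplace variable. Therefore

$$
\mathbb E\big[X\big(12g(u_2)-80g(u_3)-80g(u_4)\big)\,\big|\,z_1\big]\le36\mu-40\mu<0.
$$

When $s_1\ne\bar s_1$, their difference has the sign of $w$. Finally, $\mathbb E[g(u_1);s_1\neq\bar s_1]>0$ because $g$ is positive near zero. Thus $w\,\mathbb E\hat g^{\rm SG}<0$. LocalZO has the same mean. ∎

### E.2 Proof of Theorem 3(a)

Let $d=\lceil K^{2/3}\rceil$, $a=1/(2\sqrt d)$ and $\mathcal U=[-a,a]^d$. Take $x$ uniform on the coordinate vectors, $u=\langle W,x\rangle+z$ and $f=s$. Then $M=R=D=1$, and $\rho=1$ gives $\tau=\kappa=1$.

Draw $\bar W$ uniformly from $\{\pm a\}^d$. A label depends on $\bar W_i$ only if $x$ is the $i$th coordinate vector and $|z|\le a$. This event has probability at most $a/d$. Since $Ka/d\le1/2$, with probability at least $1/2$ it occurs for no training sample.

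In that case the sign of $\bar W_i$ is still uniform given the data. Any predictor then errs with probability at least $1/2$ on a test input in the event. Summing over $i$, the expected error is at least

$$
\frac{1-e^{-a}}4\ge\frac{3a}{16}\ge\frac{K^{-1/3}}{16},
$$

where we used $a\le1/2$ and $d\le2K^{2/3}$. ∎

### E.3 Proof of Theorem 3(b)

We use the correlation argument of [24, 25]. Let $\rho=\tau/M\le1$, $d=\lceil2\tau\rceil$ and $\mathcal U=[-\rho/2,\rho/2]^d$. Take $M$ neurons with shared weights, $u_v=\langle W,x_v\rangle+z_v$, where the $x_v$ are independent uniform coordinate vectors. Let the output be $f_W=\prod_v(2s_v-1)$. Then $R=1$ and $\kappa^2=d$.

By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the corners of $\mathcal U$. Greedy selection therefore gives $n_0=\lceil e^{\tau/6}\rceil$ corners with pairwise Hamming distance at least $d/4$.

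For two such corners, the neurons disagree independently, each with a probability $\pi$ satisfying

$$
\frac{\rho}{12}\le\frac{1-e^{-\rho/2}}4\le\pi\le1-e^{-1/2}<\frac12.
$$

The correlation of their outputs is $(1-2\pi)^M\in[0,e^{-\tau/6}]$. The Gram matrix of the $n_0$ output functions thus has norm at most $2$. Consequently, every function $h$ with $|h|\le1$ satisfies

$$
\sum_W(\mathbb E[hf_W])^2\le2,
$$

where the sum runs over the selected corners.

Write a query as $\psi=\psi_0+y\psi_1$, where $\psi_0,\psi_1$ depend only on the input and $|\psi_1|\le1$. The answer $\mathbb E\psi_0$ is valid for all but $2/t^2$ of the selected corners. Answer every query in this way. The final predictor has error at most $1/4$, and hence correlation at least $1/2$, for at most $8$ corners. An algorithm that always succeeds must therefore have $n_0\le2q/t^2+8$. ∎
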